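# The Optimal Size of a Fixed Codebook for Large Margin Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Von Luxburg, Bousquet and Schölkopf compress the labels of $m$ training patterns with margin $\rho$ by naming a hyperplane from a covering of a sphere or an ellipsoid. We ask how small any codebook can be if it is fixed in advance and each label is decoded from its own pattern. Consider a ball of radius $R$ in dimension $3\le d\le 2^{m/10}$, with $R/\rho>1$ and the number $r$ of margin violations fixed. We determine the optimal code length up to $O(\log\log m)$ bits. To this accuracy, covering the sphere is optimal up to dimension $2\log m/\log(2-\rho^2/R^2)$. For $d\ge\log^2m$ the optimal codebook has $d\,m^{R^2/\rho^2+r}$ elements, up to powers of $\log m$. For ellipsoids and $r=0$, the optimal length is asymptotic to the capacity of an explicit Gaussian channel. This holds when $d$ and $R/\rho$ are polynomial in $m$, and the capacity grows faster than $\log^2m$ but more slowly than $m$ divided by any power of $\log m$. The lower bounds allow arbitrary measurable classifiers. The upper bounds use only hyperplanes and lists of misclassified points.

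**Keywords:** Support vector machine, compression coefficient, margin, isodiametric inequality, water-filling

## 1. Introduction

A classifier which fits a training set is also a description of its labels. The length of this description divided by the sample size is called the compression coefficient. It bounds the risk when the classifier comes from a finite set chosen before the data are seen (Vapnik, 1998, Section 6.2).

Von Luxburg et al. (2004) construct such descriptions for support vector machines (SVMs). Their Code 1 covers the sphere of normal vectors with about $(\pi R/\rho)^{d-1}$ codebook vectors. It transmits one of them, together with corrections for the points which violate the margin. Their Code 2, which did best among their codes in model selection, covers an ellipsoid instead. In both codes the chosen vector is meant to classify *every* point outside the margin correctly, although only $m$ points matter. We determine how much can be saved by exploiting this.

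Let $X\subset\mathbb R^d$ be the domain of the patterns. A sample $(x_i,y_i)_{i=1,\dots,m}$ has *margin $\rho$ with $r$ exceptions* if some $w$ with $\|w\|\le1$ satisfies $y_i\langle w,x_i\rangle\ge\rho$ for all but at most $r$ indices. A *rule* is a tuple $h=(h_1,\dots,h_m)$ of Borel functions $X\to\{\pm1\}$. It *fits* the sample if $h_i(x_i)=y_i$ for all $i$. The dependence on $i$ allows a rule to include corrections, as in Code 1. A *codebook* is a set of rules such that every sample with margin $\rho$ and $r$ exceptions is fitted by one of them. We write $M$ for the smallest size of a codebook, so the best compression coefficient in this setting is $(\log M)/m$.

**Theorem 1 (Balls)** *Fix $0<\rho<R$ and an integer $r\ge0$, and let $X$ be the ball of radius $R$ about the origin. For all sufficiently large $m$ and all $3\le d\le2^{m/10}$,*

$$\log M=\frac d2\log\min\Big\{\frac{R^2}{\rho^2},\ 1+\frac{R^2}{\rho^2}\big(m^{2/d}-1\big)\Big\}+r\log m+\log d+O(\log\log m).$$

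*The implied constant depends only on $R/\rho$ and $r$. The bound is attained by hyperplanes with lists of at most $r$ misclassified points.*

For $d\ge\log^2m$ the first term is $(R^2/\rho^2)\log m+O(1)$. The radius-margin term is thus the exact exponent of the codebook size, whether or not it is an integer.

Next consider the ellipsoid $X=\{x:\sum_jx_j^2/c_j^2\le1\}$ with axes $R=c_1\ge\dots\ge c_d>0$. Define

$$\Gamma(P)=\max\Big\{\frac12\sum_{j=1}^d\ln\Big(1+\frac{p_jc_j^2}{\rho^2}\Big):\ p_j\ge0,\ \sum_jp_j=P\Big\}.$$

This is the capacity of parallel Gaussian channels with gains $c_j/\rho$ and total power $P$. Let $L\in(0,m)$ be the unique solution of $L=\Gamma(2\ln(m/L))$.

**Theorem 2 (Ellipsoids)** *Let $r=0$, and let the ellipsoid and the margin depend on $m$. Assume that $d$ and $R/\rho$ are bounded by a fixed power of $m$, that $L/\ln^2m\to\infty$, and that $\ln(m/L)/\ln\ln m\to\infty$. Then*

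$$\ln M=(1+o(1))L,$$

*and this is attained by a codebook of hyperplanes.*

The closest earlier work concerns sketches of inner products. Kushilevitz et al. (2000) give sketches whose length is of order $(R^2/\rho^2)\log m$. Alon and Klartag (2017) determine the optimal length for vectors in a ball up to constant factors, with a remaining range completed by Jain (2026). They already find a change of behaviour at dimensions of order $\log m$. Pagh and Sivertsen (2020) treat sketches which must work for every vector, with an additive uncertainty of $O(d)$ bits. A constant factor in the length leaves the exponent of the codebook size undetermined. To our knowledge this exponent, the location of the transition, and the formula of Theorem 2 are new.

Several ingredients have precedents. Our upper bounds estimate the measure of the set of consistent hyperplanes, as in PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002). The combination of Šidák's inequality with a Gaussian shift is used by Alon and Klartag. Sets and distributions of hypotheses which fit all realizable samples are studied in private learning (Alon et al., 2024). The exponent $1/\rho^2-1$ occurs in the work of Mossel et al. (2006), where $m$ players try to agree on a bit from noisy copies of a string. Here it governs the probability that one rule fits a random sample. A codebook must be larger than the inverse of that probability by a factor of about $md$, unless a covering is cheaper. We prove this by examining majority votes of small sets of rules.

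Section 2 contains the codes and the lower bounds, and Section 3 evaluates the formulas in examples. We write $\log$ for the binary and $\ln$ for the natural logarithm. The uniform probability measure on the unit sphere $S^{d-1}$ is $\sigma$, and $U_d$ is the first coordinate of a point drawn from $\sigma$. The positive constants $c$ and $C$ may change from line to line. They are absolute in Propositions 3 to 6, and may depend on $R/\rho$ and $r$ in the proof of Theorem 1.

## 2. Optimal Codebooks for SVMs

Sender and receiver agree on a codebook, knowing only $X$, $m$, $\rho$ and $r$. The sender then sees the sample and transmits the number of a rule which fits it. We begin with the ball and rescale so that $R=1$.

To see where a saving can come from, tilt the true normal vector in a random direction by more than the margin allows. Some points outside the margin are now misclassified. In high dimension, however, any given point is unlikely to be among them, so the angle can grow until this probability is about $1/m$. To compute the angle we need estimates for caps which are uniform in $d$.

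**Proposition 3 (Spherical caps)** *For $d\ge2$ and $0\le t<1$,*

$$\frac{c\,(1-t^2)^{(d-1)/2}}{1+t\sqrt d}\le\Pr(U_d>t)\le\frac{(1-t^2)^{(d-1)/2}}2,\qquad 
\mathbb E\,\frac{\mathbf 1\{U_d>t\}}{U_d}\ge\frac{c\sqrt d\,(1-t^2)^{(d-1)/2}}{1+t^2d}.$$

**Proof** The density of $U_d$ is $f_d(u)=\kappa_d(1-u^2)^{(d-3)/2}$ with $\kappa_d\ge c\sqrt d$. Substituting $1-u(v)^2=(1-t^2)v^{2/(d-1)}$ gives, for $j=1,2$,

$$\mathbb E\big[\mathbf 1\{U_d>t\}U_d^{1-j}\big]=\frac{\kappa_d}{d-1}(1-t^2)^{(d-1)/2}\int_0^1u(v)^{-j}\,dv.$$

Since $\int_0^1u(v)^2dv\le t^2+2/(d+1)$, Jensen's inequality gives both lower bounds. The upper bound holds because $u(v)$ increases with $t$ and $\Pr(U_d>0)=1/2$. ■

For $0<\delta\le1$ put

$$\nu=\rho^{-2}-1,\qquad G_{d,\rho}(\delta)=\big(1+\nu(1-\delta^{2/d})\big)^{d/2}.$$

With $\ell=\ln(1/\delta)$, direct computation gives

$$\frac{G_{d,\rho}(\delta)}\delta=\Big(1+\frac{\delta^{-2/d}-1}{\rho^2}\Big)^{d/2}\ge\Big(1+\frac{2\ell}{d\rho^2}\Big)^{d/2},\tag{1}$$

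$$0\le\frac{\partial\ln G_{d,\rho}}{\partial\ell}\le\nu,\qquad0\le\frac{\partial\ln G_{d,\rho}}{\partial\nu}\le\ell.\tag{2}$$

We abbreviate $G=G_{d,\rho}(1/m)$ and $F=\min\{\rho^{-d},mG\}$. By (2), $G\le m^\nu$. By (1), Theorem 1 says that $M$ equals $d\,m^rF$ up to a factor $(\ln m)^C$.

The *version space* of a sample is $V=\{v:y_i\langle v,x_i\rangle>0\text{ for all }i\}$. To find a small set which meets all version spaces we use the $\varepsilon$-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989). For a probability measure and a family of sets of VC dimension $D$, it provides $CD\beta^{-1}\log(2/\beta)$ points which meet every member of measure at least $\beta$. Its measurability condition holds for the polyhedra and caps used here.

**Proposition 4 (From version spaces to codebooks)** *Let $Q$ be a probability measure on $\mathbb R^d$ and $0<\beta\le1$. Some set of at most $Cdm\log(2m)\,\beta^{-1}\log(2/\beta)$ vectors meets every version space with $Q(V)\ge\beta$.*

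**Proof** Version spaces are intersections of $m$ homogeneous halfspaces. Such sets have VC dimension at most $2dm\log(3m)$ (Blumer et al., 1989), so the net theorem applies. ■

**Code A** *Sender and receiver agree on a smallest set of vectors meeting the version space of every sample with margin $\rho$ and no exceptions. The sender transmits*

- *the number of a vector which classifies all non-exceptional examples correctly,*
- *the list of the at most $r$ examples which this vector misclassifies.*

**Proof of the upper bound in Theorem 1** There are at most $(m+1)^r$ lists, so we may assume $r=0$. Let the unit vector $w$ have margin $\rho$. Write $y_ix_i=s_iw+z_i$ with $z_i\perp w$, so that $s_i\ge\rho$ and $\|z_i\|\le\sqrt{1-\rho^2}$. Let $v=w\cos\theta+u\sin\theta$, where $u\perp w$ is a unit vector and $0<\theta<\pi/2$. Then $y_i\langle v,x_i\rangle\le0$ is only possible if $z_i\ne0$ and

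$$\big\langle u,-z_i/\|z_i\|\big\rangle\ge\cot\theta/\sqrt\nu.\tag{3}$$

Put $\tau^2=1-m^{-2/(d-2)}$ and $\cot\theta_1=\tau\sqrt\nu$. For $\theta<\theta_1$ and uniform $u$, the event (3) has probability at most $\Pr(U_{d-1}>\tau)\le1/(2m)$. Hence $V$ contains at least half of the cap of radius $\theta_1$ about $w$. As $\cos\theta_1\le\tau\sqrt\nu$ and $d\tau^2\le6\ln m$, Proposition 3 gives

$$\sigma(V)\ge c\,(1+\nu\tau^2)^{-d/2}/\sqrt{\ln m}.$$

With $x=(2/d)\ln m$ we have $\tau^2-(1-m^{-2/d})\le2xe^{-x}/(d-2)\le3/d$. Therefore $(1+\nu\tau^2)^{d/2}\le e^{3\nu/2}G$, and Proposition 4 yields $M\le d\,mG(\ln m)^C$.

It remains to treat the case $\rho^{-d}<mG$, in which $d\le C\log m$. The event (3) is impossible for $\theta<\arcsin\rho$. Thus $V$ contains an open cap of that radius, whose measure is at least $c\rho^d/\sqrt d$. Caps have VC dimension at most $d+1$, so the net theorem gives $M\le Cd^{5/2}\rho^{-d}\le\rho^{-d}(\ln m)^C$. ■

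For the lower bounds we use random examples. Given $w\in S^{d-1}$, let $\mu_w$ be the law of $z=sw+\sqrt{1-s^2}\,u$. Here $s$ has density $1/(s\ln(1/\rho))$ on $[\rho,1)$, and $u$ is an independent uniform unit vector orthogonal to $w$. A *$w$-example* is a pair $(yz,y)$ with $z\sim\mu_w$ and an independent uniform sign $y$. Spreading $s$ over all scales lets the argument cover very small margins as well.

For a Borel classifier $g$, let $e_g(w)$ be its probability of error on a $w$-example. We call $g$ *perfect for $w$* if $g(x)=y$ whenever $x\in S^{d-1}$ and $y\langle w,x\rangle\ge\rho$.

We need the spherical isodiametric inequality, due to Schmidt (see Böröczky and Sagmeister, 2020). It states that a measurable set of angular diameter at most $2\theta<\pi$ has at most the measure of a cap of radius $\theta$. By Proposition 3 this measure is at most $\sin^{d-1}\theta$.

**Proposition 5 (Directions served by one classifier)** *Let $d\ge3$, $0<\rho<1$, and let $g$ be a Borel classifier.*

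*(a) The closure of the set of $w$ for which $g$ is perfect has measure at most $\rho^{d-1}$.*

*(b) Let $0<\varepsilon\le1$, $\rho_1=(1+\varepsilon)\rho<1$ and $0<\delta\le1/e$. Then*

$$\sigma\{w:e_g(w)<\eta\}\le\frac1{\rho\,G_{d,\rho_1}(\delta)},\qquad\text{where }\ \eta=\frac{c\,\varepsilon\delta}{\ln(1/\rho)\sqrt{\ln(1/\delta)}}.$$

**Proof** Let $w,w'$ enclose the angle $2\theta$. Choose coordinates in which $w=(\cos\theta,\sin\theta,0,\dots)$ and $w'=(\cos\theta,-\sin\theta,0,\dots)$.

(a) The point $x=(0,1,0,\dots)$ satisfies $\langle w,x\rangle=\sin\theta=-\langle w',x\rangle$. If $g$ is perfect for both directions, then $\sin\theta<\rho$. Now apply the isodiametric inequality.

(b) Put $\tau^2=1-\delta^{2/d}$, so that $1\le d\tau^2\le2\ln(1/\delta)$. Put $\nu_1=\rho_1^{-2}-1$ and $\cot\theta_0=\tau\sqrt{\nu_1}$. We show that $e_g(w)+e_g(w')\ge2\eta$ whenever $\theta_0\le\theta\le\pi/2$.

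For $z\in S^{d-1}$ with first coordinate $z_1$, let $s=\langle w,z\rangle$ and $s'=-\langle w',z\rangle=s-2z_1\cos\theta$. The densities of $\mu_w$ and $\mu_{-w'}$ with respect to $\sigma$ are $\varphi(s)$ and $\varphi(s')$, where

$$\varphi(s)=\frac{\mathbf 1\{\rho\le s<1\}}{s\ln(1/\rho)f_d(s)}.$$

As $d\ge3$, the function $s\varphi(s)$ is nondecreasing on $[\rho,1)$. If $z_1<0$ and $s\ge\rho$, then $s'\ge s$. So almost everywhere on this set both densities are at least $\varphi(s)s/s'$. It follows that

$$2\big(e_g(w)+e_g(w')\big)\ge\mu_w(g=-1)+\mu_{-w'}(g=1)\ge\mathbb E_{\mu_w}\Big[\mathbf 1\{z_1<0\}\frac s{s'}\Big].\tag{4}$$

Under $\mu_w$ we can write $z_1=s\cos\theta-U\sqrt{1-s^2}\sin\theta$, with $U$ distributed as $U_{d-1}$ and independent of $s$. Define

$$s_1=\frac{\tau\sin\theta}{\sqrt{\cos^2\theta+\tau^2\sin^2\theta}}.$$

Then $s_1\cos\theta=\tau\sqrt{1-s_1^2}\sin\theta$ and $s_1\ge\tau\sin\theta$. Also $s_1\ge\rho_1$, because $\theta\ge\theta_0$.

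Consider the event that $s_1/(1+\varepsilon)\le s<s_1$ and $U>\tau$. On this event $z_1<0$ and $\sin\theta\le2s/\tau$, so that

$$s'\le s+2U\sin\theta\le5sU/\tau.$$

The interval for $s$ lies in $[\rho,1)$ and has probability $\ln(1+\varepsilon)/\ln(1/\rho)$. By Proposition 3, the right side of (4) is therefore at least

$$\frac{\ln(1+\varepsilon)}{\ln(1/\rho)}\cdot\frac{c\,\tau\sqrt d\,(1-\tau^2)^{(d-2)/2}}{1+\tau^2d}.$$

We have $(1-\tau^2)^{(d-2)/2}\ge\delta$. By the bounds on $d\tau^2$, the expression is thus at least $4\eta$ if the constant in $\eta$ is small enough.

Hence $\{w:e_g(w)<\eta\}$ has diameter at most $2\theta_0$, and measure at most $\sin^{d-1}\theta_0$. Finally, $\sin^d\theta_0=1/G_{d,\rho_1}(\delta)$ and $\sin\theta_0\ge\rho$. ■

**Proposition 6 (Fitting random examples)** *In the setting of Proposition 5(b), draw $w\sim\sigma$ and then $n$ independent $w$-examples. Fixed classifiers $h_1,\dots,h_n$, one for each example, make at most $r$ errors in total with probability at most*

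$$2^r\Big(\frac1{\rho\,G_{d,\rho_1}(\delta)}+e^{-n\eta/2}\Big).$$

**Proof** Let $Z$ be the number of errors. Markov's inequality for $2^{-Z}$ and convexity of the exponential give

$$\Pr(Z\le r\mid w)\le2^r\prod_{i=1}^n\Big(1-\frac{e_{h_i}(w)}2\Big)\le\frac{2^r}n\sum_{i=1}^ne^{-ne_{h_i}(w)/2}.$$

Average over $w$ and apply Proposition 5(b) to each term. ■

This accounts for the factor $G$. To obtain the further factor $md$, we draw only half of the sample at random. The other half is chosen to eliminate the rules which remain.

**Proof of the lower bound in Theorem 1** Let $n=\lfloor m/2\rfloor$, $\varepsilon=1/\ln m$ and $\delta=(\ln m)^3/m$. For large $m$ we have $n\eta\ge c(\ln m)^{3/2}$, so $e^{-n\eta/2}\le m^{-\nu}\le1/G$. Also $\nu-\nu_1\le C/\ln m$, so (2) gives $G_{d,\rho_1}(\delta)\ge G/(\ln m)^C$. The probability in Proposition 6 is therefore at most

$$\alpha=(\ln m)^C/G.$$

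Let $H$ be a codebook of size $N$. Put $B=\binom nr$, $q=\rho^{d-1}$ and $S_k=\sum_{j=1}^k\binom Nj$. We claim that for every integer $1\le k\le d$,

$$S_k>\frac B{8q}\qquad\text{or}\qquad N>\frac{Bmk}{32\alpha}.\tag{5}$$

Suppose both inequalities fail. Draw $w\sim\sigma$ and place independent $w$-examples at the first $n$ positions. Then flip the labels at a uniformly chosen set of $r$ of these positions. A rule *survives* if it fits the resulting $n$ examples. Given $w$ and the unflipped examples, a rule survives with probability $1/B$ if it makes exactly $r$ errors on them, and with probability zero otherwise. The expected number of survivors is thus at most $N\alpha/B\le mk/32$.

For $i>n$ and $T\subset H$ with $1\le|T|\le k$, let $g_{T,i}$ be the majority vote of the $h_i$ with $h\in T$, ties counting as $+1$. Let $W_{T,i}$ be the closure of the set of directions for which $g_{T,i}$ is perfect. Call position $i$ *blocked* if $w\in W_{T,i}$ for some such $T$ consisting of survivors.

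Given $w$, all members of a fixed $T$ survive with probability at most $1/B$. By Proposition 5(a), each position is therefore blocked with probability at most $S_kq/B\le1/8$. By Markov's inequality, more than half of the last $m-n$ positions are blocked with probability at most $1/4$. Likewise, more than $mk/16$ rules survive with probability at most $1/2$. So we can fix an outcome with at most $mk/16$ survivors and at least $m/4$ unblocked positions $i>n$.

We fill these positions one at a time. At position $i$, let $T$ consist of $k$ of the remaining survivors, or of all of them if fewer remain. Since $g_{T,i}$ is not perfect for $w$, it misclassifies some $(x,y)$ with $y\langle w,x\rangle\ge\rho$. Placing this example at position $i$ eliminates at least $|T|/2$ rules.

After at most $m/8$ steps fewer than $k$ rules remain. Each further step at least halves their number, so none remains after another $1+\log k\le1+m/10\le m/8$ steps. We fill all other positions with $(w,+1)$. The resulting sample has margin $\rho$ with $r$ exceptions, and no rule of $H$ fits it. This contradiction proves (5).

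With $k=1$, (5) gives $N\ge m^rF/(\ln m)^C$. Put $A=\max\{1,\,2(r+\nu+2)/\log(1/\rho)\}$. If $d\le A\log m$, the factor $d$ is absorbed in $(\ln m)^C$ and we are done.

Otherwise take $k=\lfloor d/(A\log m)\rfloor\ge d/(2A\log m)$. As $F\le m^{\nu+1}$, we may assume $N\le d\,m^{r+\nu+1}$. For large $m$ it follows that

$$S_k\le\Big(\frac{e\,d\,m^{r+\nu+1}}k\Big)^k\le m^{(r+\nu+2)k}\le\rho^{-d/2}\le\frac1{8q}.$$

The last step uses $d>\log m$. Thus the second alternative in (5) holds, and $N\ge d\,m^r\cdot mG/(\ln m)^C\ge d\,m^rF/(\ln m)^C$. ■

We now turn to ellipsoids, under the assumptions of Theorem 2. Put $\ell=\ln(m/L)$ and $P=2\ell$. The maximum defining $\Gamma(P)=L$ is attained by water-filling (Cover and Thomas, 1991). That is, $p_j=\max\{0,\lambda-\rho^2/c_j^2\}$, with $\lambda$ chosen so that $\sum_jp_j=P$. Let

$$s_j=1+\frac{p_jc_j^2}{\rho^2}=\max\Big\{1,\frac{\lambda c_j^2}{\rho^2}\Big\},\qquad a_j=1-\frac1{s_j}=\frac{p_j}\lambda.$$

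Then $\sum_ja_j^2\le\sum_ja_j\le\sum_j\ln s_j=2L$.

**Code B** *Let $Q$ be the centered Gaussian measure with independent coordinates of variances $s_j/c_j^2$. Let $\beta$ be the infimum of $Q(V)$ over all samples with margin $\rho$. Sender and receiver agree on the set of vectors given by Proposition 4. The sender transmits the number of one which lies in the version space.*

**Proof of the upper bound in Theorem 2** Let $w$ have margin $\rho$ on the sample. Put $D=\operatorname{diag}(c_j)$, $t=\sqrt P$, $z_i=y_iD^{-1}x_i$ and $u=(t/\rho)Dw$. Then

$$\|z_i\|\le1,\qquad\langle u,z_i\rangle\ge t,\qquad\sum_j\frac{u_j^2}{s_j}\le\frac P\lambda=\sum_ja_j.$$

The symmetric set $K=\{\xi:|\langle\xi,z_i\rangle|<t\text{ for all }i\}$ thus satisfies $D^{-1}(u+K)\subset V$.

Let $\xi$ be a standard Gaussian vector. By Šidák (1967), the probability of an intersection of symmetric slabs is at least the product of their probabilities. Each slab is missed with probability at most $e^{-t^2/2}/t=L/(mt)$. Hence $\Pr(\xi\in K)\ge e^{-2L/t}$ for large $m$. A change of density gives

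$$Q(V)\ge e^{-L}\,\mathbb E\Big[\mathbf 1_K(\xi)\exp\Big(\frac{\|\xi\|^2}2-\sum_j\frac{(u_j+\xi_j)^2}{2s_j}\Big)\Big]\ge e^{-L}\,\mathbb E\big[\mathbf 1_K(\xi)\,e^{Y/2}\big],$$

where $Y=\sum_ja_j(\xi_j^2-1)$. In the second step we averaged over $\pm\xi$, which turns the term linear in $\xi$ into a hyperbolic cosine, and used the bound on $\sum_ju_j^2/s_j$.

Lemma 1 of Laurent and Massart (2000) states that $\Pr(Y\le-2\|a\|_2\sqrt x)\le e^{-x}$ for $x>0$. We take $x=2L/t+1$, which is $o(L)$ because $t$ and $L$ tend to infinity. This gives

$$Q(V)\ge\tfrac12\exp\big(-L-2L/t-\sqrt{2Lx}\big)=e^{-(1+o(1))L},$$

uniformly over the samples. The other factors in Proposition 4 add $O(\ln m)=o(L)$ to $\ln M$. ■

For the converse we split the ellipsoid into nearly round pieces. The weight of the normal vector is shared among them according to the water-filling solution.

**Proof of the lower bound in Theorem 2** Fix $0<\varepsilon<1$. Constants may now depend on $\varepsilon$ and on the power of $m$ in the theorem. The axes with $c_j<\rho$ contribute at most $P/2\le\ln m$ to $L=\frac12\sum_j\ln s_j$. Divide the others into $J=O(\ln m)$ groups such that the axes in group $b$ lie in an interval $[\gamma_b,(1+\varepsilon)\gamma_b)$.

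Let $d_b$ be the size of group $b$, $P_b$ the sum of its $p_j$, and $L_b$ its contribution to $L$. We ignore groups with $P_b=0$, and for the others put

$$\rho_b=\frac\rho{\gamma_b}\sqrt{\frac P{P_b}}\ \ge\ \frac\rho R.$$

Concavity of the logarithm gives

$$L_b\le\frac{d_b}2\ln\Big(1+\frac{2(1+\varepsilon)^2\ell}{d_b\rho_b^2}\Big).\tag{6}$$

If $d_b\le2$ or $\rho_b\ge1/2$, then $L_b=O(\ln m)$, and we discard the group. The remaining groups satisfy $\sum_bL_b\ge L-O(\ln^2m)$.

Give each remaining group $n=\lfloor m/J\rfloor$ positions of the sample. Independently for each $b$, draw a uniform unit vector $w_b$ in the span of its axes. In that span draw $n$ independent $w_b$-examples with margin parameter $\rho_b$, and multiply their patterns by $\gamma_b$. Fill unused positions with copies of one of the examples. All patterns lie in $X$. The vector $w=\sum_b\sqrt{P_b/P}\,w_b$ has norm at most one and margin $\rho$ on the whole sample.

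Apply Proposition 6 to each group, with $r=0$ and $\delta=(L/m)\ln^3m$. Then $\ell'=\ln(1/\delta)=(1-o(1))\ell$. Since $\ln(1/\rho_b)=O(\ln m)$, we have $n\eta/2\ge cL\sqrt{\ln m}\ge L$ for large $m$.

Put $\kappa=(1+\varepsilon)^{-4}\ell'/\ell<1$. From (1), (6) and the inequality $\ln(1+\kappa x)\ge\kappa\ln(1+x)$ we get

$$\ln G_{d_b,(1+\varepsilon)\rho_b}(\delta)\ge\kappa L_b-\ell'.$$

So a fixed rule fits the examples of group $b$ with probability at most $\exp(-\kappa L_b+O(\ln m))$. The groups are independent, so it fits the whole sample with probability at most $\exp(-\kappa L+O(\ln^2m))$.

A codebook fits every outcome, and hence $\ln M\ge\kappa L-O(\ln^2m)$. Divide by $L$, let $m\to\infty$, and then let $\varepsilon\to0$. ■

## 3. Examples

The two expressions in the minimum of Theorem 1 agree at

$$d^*=\frac{2\log m}{\log(2-\rho^2/R^2)}.$$

For $3\le d\le d^*$, an economical covering of the sphere with a list of corrections cannot be improved by more than $O(\log\log m)$ bits. Once $d$ exceeds $d^*$ by a fixed factor, every covering is too large by at least a power of $m$. Table 1 shows the case $R/\rho=2$, where $d^*\approx2.48\log m$.

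| $d/\log m$ | 1 | 2 | 4 | 8 | 32 | $\to\infty$ |
|---|---|---|---|---|---|---|
| best covering | 1 | 2 | 4 | 8 | 32 | $\to\infty$ |
| best codebook | 1 | 2 | 2.82 | 3.25 | 3.76 | $\to4$ |

Table 1: Code length divided by $\log m$ as $m\to\infty$, for $R/\rho=2$ and $r=0$.

Von Luxburg et al. use Code 1 with $d=m$, where its compression coefficient exceeds one. For fixed $R/\rho$ and $r$, the optimal coefficient in this dimension is

$$\frac{(R^2/\rho^2+r+1)\log m+O(\log\log m)}m.$$

As an example for Theorem 2, take $d=m$, $c_j=j^{-a}$ and $\rho=m^{-b}$ with fixed $0<b\le a$. Writing $\lambda=\rho^2k^{2a}$, we find $P\sim\frac{2a}{2a+1}\rho^2k^{2a+1}$ and $L\sim ak$. The assumptions of the theorem hold, and

$$\ln M\sim a\Big(\frac{(2a+1-2b)\ln m}{a\rho^2}\Big)^{1/(2a+1)}.$$

In comparison, the logarithm of the number of balls of radius $\rho$ needed to cover this ellipsoid is at least $\sum_{c_j>\rho}\ln(c_j/\rho)\sim a\rho^{-1/a}$, by a volume argument. The exponent of $1/\rho$ in the code length thus drops from $1/a$ to $2/(2a+1)$.

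## 4. Conclusions

For fixed $R/\rho$ and $r$ we determined the length of the best fixed codebook on a ball up to $O(\log\log m)$ bits. For ellipsoids in the range of Theorem 2 we determined it up to a factor $1+o(1)$. To these accuracies, nonlinear classifiers offer no advantage over hyperplanes.

The upper bounds also apply when both parties compute the domain from the patterns, as in Code 2 of von Luxburg et al., once the margin has been agreed on. The lower bounds concern codebooks which serve every sample in a given domain, as coverings do. They do not apply to receivers who make further use of the other patterns, for example through support vectors. Our codebooks come from an existence argument, and we give no efficient way of searching them. The exact power of $\log m$ in the codebook size of Theorem 1 remains open.
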